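# SUPERCONVERGENCE OF ORDERS ALMOST 5/2 AND 3 FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH GENERIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic elliptic control problem with nonzero constant control bounds in a convex domain. The control is discretized by linear or higher order elements on quasi-uniform meshes, and the state with the accuracy of quadratic elements. The discrete adjoint state is then projected onto the admissible interval, as proposed by Meyer and Rösch. For every geometrically refined mesh sequence and almost every sufficiently smooth desired state, the resulting controls converge with order $h^{5/2}$ in two dimensions and $h^3$ in three dimensions, up to logarithms. This result needs no assumption on the active set and no mesh adaptation. In two dimensions, near any desired state with a regular nonempty free boundary, the mean square error is exactly of order $h^{5/2}$ for discontinuous linear elements and for Gauss elements of any degree $k\ge1$. For exceptional desired states the order is no better than $h^2$.

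**Keywords:** Linear-quadratic optimal control, control constraints, post-processing, superconvergence, generic data, compensated compactness.

**AMS subject classification:** 49K20, 49M25, 65N15, 65N30

## 1. Introduction

We study finite element approximations of the problem of minimizing

$$J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

under the constraints

$$Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

$$a\le u\le b\ \text{ a.e. in }\Omega. \tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded and convex, $A$ is a symmetric elliptic operator of second order, and $\nu>0$. The bounds $a<b$ are **nonzero** real numbers. This keeps the free boundary, where the optimal control has a kink, away from $\Gamma$.

Piecewise constant controls converge with order $h$, see Falk [9] and Arada, Casas, and Tröltzsch [2]. Piecewise linear controls give order $h^{3/2}$ under an assumption on the active set, see Rösch [19] and Becker and Vexler [4]. Hinze [13] leaves the control undiscretized. Only the error of the state equation remains, but one has to integrate over elements cut by the discrete free boundary.

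Meyer and Rösch [17] solve a fully discrete problem and afterwards project its adjoint state onto the admissible interval. They obtain order $h^2$ if the cut elements have total area $O(h)$. This has been carried over to nonconvex domains [1], boundary control [15], and pointwise tracking [5]. Rösch and Simon [20] treat discontinuous linear controls, again with order $h^2$. A recent analysis with high order state spaces is [16]. Rösch and Wachsmuth [21] reach higher orders by mass lumping and local mesh refinement. To our knowledge, no order above two has been proved for a standard full discretization on meshes unrelated to the free boundary.

The obstruction is the same for all polynomial degrees. There are about $h^{1-d}$ cut elements, and each contributes a consistency error of size $h^{d+1}$. These contributions can add up to $h^2$, and we give an example in which they do.

Our main result is that this almost never happens. For any fixed sequence of meshes as in section 2 and almost every smooth desired state, the contributions cancel as well as independent random signs would. The error is then, up to logarithms,

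$$h^{d+1}\sqrt{h^{1-d}}=h^{(d+3)/2}.$$

In particular, on smooth convex domains in three dimensions, linear controls and the projection of [17] recover the full order three of quadratic state elements, up to logarithms. The algorithm is unchanged, and the meshes need be neither periodic nor random. In two dimensions we prove matching lower bounds for two families of discontinuous elements.

The cancellation comes from the variational structure. The local consistency error is nearly the derivative of a small local energy with respect to the data, and distinct parts of the free boundary respond to different directions in the data space. We deduce almost orthogonality from the Jacobian identity behind the div–curl lemma of Murat and Tartar [18]. It is combined with a decomposition of pairs of points as in Tao, Vargas, and Vega [24]. Related gains are known for lattice points in random ovals [14], for the approximation of zonoids [7], and in velocity averaging [11]. The lower bound adapts the test function method of Roth [22].

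Section 2 describes the discretization and states the theorems. Auxiliary results are collected in section 3, and the upper bounds are proved in section 4. Section 5 contains the lower bounds and two examples, which are treated analytically.

## 2. Discretization and superconvergence results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Positive constants $c,C$ do not depend on $h$, and $h$ is always sufficiently small. Let

$$Ay=-\sum_{i,j}D_i(a_{ij}D_jy)+a_0y$$

be uniformly elliptic, with $a_{ij}=a_{ji}$ and $a_0\ge0$ in $C^\infty(\bar\Omega)$. We assume that $\Gamma$ is of class $C^{1,1}$ or that $A=-\Delta$. The solution operator $S$ of (1.2) is self-adjoint in $L^2(\Omega)$, and

$$S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega),\qquad S:L^4(\Omega)\to C^{0,1}(\bar\Omega) \tag{2.1}$$

are bounded. See Grisvard [12] and, for nonsmooth convex domains, the bound $|\nabla_xG(x,z)|\le C|x-z|^{1-d}$ for the Green function in Fromm [10]. By duality, $\|Sv\|\le C\|v\|_{L^1(\Omega)}$.

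Let $\Pi$ be the pointwise projection onto $[a,b]$. The optimal control is characterized by

$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Pi(-\bar p/\nu).$$

We make two assumptions on the discretization.

**(A1)** The control space $U_h$ is spanned by functions $\phi_i$ attached to points $x_i\in\bar\Omega$. A ball of radius $h$ contains $x_i$ for at most $C$ indices, and $\phi_i(x)=0$ for $|x-x_i|>Ch$. Moreover,

$$|\phi_i|\le C,\qquad \int_\Omega\phi_i\,dx\ge ch^d,\qquad \Big\|\sum_iv_i\phi_i\Big\|^2\ge ch^d\sum_iv_i^2,$$

and $I_hv=\sum_iv(x_i)\phi_i$ reproduces affine functions. We set

$$U_h^{ad}=\Big\{\sum_iv_i\phi_i:\ a\le v_i\le b\Big\}.$$

On shape regular quasi-uniform meshes, this covers continuous and discontinuous linear elements, Bernstein bases of any positive degree, and tensor product Lagrange bases at Gauss points. Boundary cells may be curved as in [17]. The Bramble–Hilbert lemma gives $\|v-I_hv\|\le Ch^2\|v\|_{H^2(\Omega)}$.

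**(A2)** The discrete solution operator $S_h$ is self-adjoint in $L^2(\Omega)$, and

$$\|(S-S_h)v\|\le Ch^2\|v\|,\qquad \|(S-S_h)v\|\le Ch^\kappa\|v\|_{H^1(\Omega)},$$

where $5/2<\kappa\le3$ if $d=2$, and $\kappa=3$ if $d=3$.

These are the usual estimates for quadratic isoparametric elements on smooth domains. They also hold for quadratic elements and $A=-\Delta$ on polygons with angles below $2\pi/3$, such as the square.

Let $u_h$ minimize $\frac12\|S_hu-y_d\|^2+\frac\nu2\|u\|^2$ over $U_h^{ad}$. Following [17], we put

$$y_h=S_hu_h,\qquad p_h=S_h(y_h-y_d),\qquad \tilde u_h=\Pi(-p_h/\nu).$$

We abbreviate

$$\operatorname{err}_h=\|\bar u-\tilde u_h\|+\|\bar y-y_h\|+\|\bar p-p_h\|,\qquad 
\varepsilon_h=\begin{cases}h^{5/2},&d=2,\\ h^3|\ln h|,&d=3.\end{cases}$$

Desired states are taken from $Y=H^1(\Omega)\cap C^2(\Omega)$. Fix $\psi_1,\psi_2,\ldots\in Y$ whose span is dense in $L^4(\Omega)$, for instance the monomials. For $y^0\in Y$ we consider the family

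$$y_d(t)=y^0+\sum_{j=1}^nt_j\psi_j,\qquad t\in\mathbb R^n. \tag{2.2}$$

Let $\varrho>0$ be arbitrary. Throughout, $n\ge n_0$, where $n_0$ is given by Lemma 3.1. It depends on $\varrho$, $(\psi_j)$, $\Omega$, $A$, $\nu$, $a$, and $b$, but neither on $y^0$ nor on the discretization.

**Theorem 2.1.** *Fix a sequence of discretizations satisfying (A1) and (A2), with mesh sizes $h_{k+1}\le qh_k$ for some $q<1$. For every $y^0\in Y$ and almost every $t\in\mathbb R^n$ with $\|y_d(t)\|<\varrho$, we have along this sequence*

$$\operatorname{err}_h\le C(y_d)\,\varepsilon_h|\ln h|. \tag{2.3}$$

*The same holds for almost every $y_d$ with respect to any Gaussian measure of full support on $C^2(\bar\Omega)$.*

We call $y_d$ *regular* if $\nabla\bar p\neq0$ on the set $\Sigma=\{-\bar p/\nu\in\{a,b\}\}$. Almost every desired state turns out to be regular, so Theorem 2.1 reduces to a mean square estimate.

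**Theorem 2.2.** *Let (A1) and (A2) hold, and let $y^0\in Y$ be regular with $\|y^0\|<\varrho$. Then there is a ball $B\subset\mathbb R^n$ about the origin, independent of the discretization, such that*

$$\Big(\int_B\operatorname{err}_h^2\,dt\Big)^{1/2}\le C\varepsilon_h.$$

Both theorems are proved in section 4. The lower bounds concern the following spaces.

**(D)** We have $d=2$, and each $\phi_i$ is supported in one cell of a shape regular quasi-uniform partition. Each cell that does not touch $\Gamma$ is either a triangle with the linear nodal basis, or a parallelogram with the Lagrange basis of $Q_k$ at the Gauss points. The degree $k\ge1$ is fixed.

**Theorem 2.3.** *In addition to the assumptions of Theorem 2.2, let (D) hold and let $\Sigma\ne\emptyset$ for $y_d=y^0$. Then, for every ball $B$ about the origin,*

$$\Big(\int_B\|\bar u-\tilde u_h\|^2\,dt\Big)^{1/2}\ge ch^{5/2}.$$

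Within this class, the mean square order is therefore not improved by another mesh, a higher degree, or the exact solution of the state equation. The last theorem shows that for $d=2$ the exponent in Theorem 2.1 is optimal and the exceptional set cannot be omitted.

**Theorem 2.4.** *Let $\Omega=(0,1)^2$ and $A=-\Delta$, let (A2) hold, and use uniform dyadic meshes.*

*(i) For Gauss elements on squares, there are bounds $a,b$ and a family (2.2) such that $\limsup_{h\to0}h^{-5/2}\|\bar u-\tilde u_h\|>0$ on a set of parameters of positive measure.*

*(ii) For discontinuous linear elements on halved squares and $[a,b]=[-1,1]$, there is a regular $y_d\in Y$ with $\limsup_{h\to0}h^{-2}\|\bar u-\tilde u_h\|>0$.*

Theorems 2.3 and 2.4 are proved in section 5.

## 3. Auxiliary results

With $f=-\bar p/\nu$ and $K=\nu^{-1}S^2$, the optimality system becomes

$$f+K\Pi f=\nu^{-1}Sy_d,\qquad \bar u=\Pi f. \tag{3.1}$$

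For $\|y_d\|\le\varrho$, the functions $f$ are bounded in $H^2(\Omega)\cap H_0^1(\Omega)$ and hence equicontinuous. We can therefore fix convex domains $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega$ with

$$|f|\le\tfrac12\min(|a|,|b|)\quad\text{in }\Omega\setminus\Omega_0. \tag{3.2}$$

Let $\chi$ be measurable with $0\le\chi\le1$. Testing $g+K\chi g=\xi$ with $\chi g$ gives $\|\chi^{1/2}g\|\le\|\xi\|$. By the Fredholm alternative, $I+K\chi$ is invertible in $L^2(\Omega)$. From (2.1) and interior $H^4$-regularity we obtain, uniformly in $\chi$,

$$\|g-\xi\|_{C^{0,1}(\bar\Omega)}+\|g-\xi\|_{C^2(\bar\Omega_2)}\le C\|\xi\|,\qquad g=(I+K\chi)^{-1}\xi. \tag{3.3}$$

The difference of two solutions of (3.1) satisfies an equation of this type, with a difference quotient of $\Pi$ as $\chi$.

The first part of the next lemma is a Lipschitz variant of Bulinskaya's lemma, cf. [3].

**Lemma 3.1.** *There are $n_0$ and $c>0$ such that the following holds for $n\ge n_0$.*

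*(i) For every $y^0\in Y$, the function $y_d(t)$ is regular for almost every $t$ with $\|y_d(t)\|<\varrho$.*

*(ii) For every $\chi$ as above, the vector $N=\big((I+K\chi)^{-1}\nu^{-1}S\psi_j\big)_{j\le n}$ satisfies*

$$\Big|\alpha N(x)+\beta\,\frac{N(x')-N(x)}{|x'-x|}\Big|\ge c(|\alpha|+|\beta|) \tag{3.4}$$

*for all $\alpha,\beta\in\mathbb R$ and all $x\ne x'$ in $\bar\Omega_2$.*

*Proof.* (i) Write $j^1g=(g,\nabla g)$ and fix $x^0\in\bar\Omega_0$. Cutting off the functions $1,x_1-x_1^0,\dots,x_d-x^0_d$ near $x^0$ gives $d+1$ functions in $C_c^\infty(\Omega)$ with arbitrarily small $L^2$-norms. By density and interior $W^{2,4}$-regularity, we can approximate them in $L^2(\Omega)\cap C^1(\bar\Omega_2)$ by functions $\nu^{-1}Sz_0,\dots,\nu^{-1}Sz_d$, where the $z_k$ lie in the span of the $\psi_j$.

Let $f_\lambda$ correspond to $y_d+\sum_k\lambda_kz_k$, with $y_d\in Y$ arbitrary. By (3.3), the choices above can be made so that

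$$|j^1f_\lambda(x)-j^1f_{\lambda'}(x)|\ge\tfrac12|\lambda-\lambda'|$$

for all $x$ in a neighborhood $V$ of $x^0$. Neither $V$ nor the $z_k$ depend on $y_d$.

Suppose that $j^1f_\lambda(x)=j^1f_{\lambda'}(x')=(a,0)$ with $x,x'\in V$. For $\lambda,\lambda'$ in a bounded set, interior $C^2$-regularity gives

$$|\lambda-\lambda'|\le2|j^1f_{\lambda'}(x')-j^1f_{\lambda'}(x)|\le C|x-x'|.$$

Such parameters $\lambda$ thus form a Lipschitz image of a subset of $\mathbb R^d$, which is a null set in $\mathbb R^{d+1}$. The same applies to $b$. Cover $\bar\Omega_0$ by finitely many sets $V$, and choose $n_0$ so that $\psi_1,\dots,\psi_{n_0}$ span all the corresponding $z_k$. Fubini's theorem proves (i).

(ii) Increasing $n$ preserves (3.4). If the claim fails, there are functions $\chi_m$ and functionals

$$\ell_m(g)=\alpha_mg(x_m)+\beta_m\frac{g(x_m')-g(x_m)}{|x_m'-x_m|},\qquad|\alpha_m|+|\beta_m|=1,$$

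with $|\ell_m((I+K\chi_m)^{-1}S\psi_j)|\le1/m$ for $j\le m$.

Along a subsequence, $\chi_m\to\chi$ weakly-$*$, and the uniformly bounded functionals $\ell_m$ converge pointwise on $C^1(\bar\Omega_2)$. The limit $\ell$ has the same form, possibly with a directional derivative in place of the quotient. In particular, it does not vanish on $C_c^\infty(\Omega)$.

By (3.3) and compactness, $(I+K\chi_m)^{-1}S\psi_j\to(I+K\chi)^{-1}S\psi_j$ in $C^1(\bar\Omega_2)$. Hence $\ell\circ(I+K\chi)^{-1}S$ vanishes on all $\psi_j$, and by density on $L^4(\Omega)$. But every $g\in C_c^\infty(\Omega)$ equals $(I+K\chi)^{-1}S(Ag+\nu^{-1}S\chi g)$. This is a contradiction. $\square$

From now on, $y^0$ is regular with $\|y^0\|<\varrho$. We let $f(x,t)$ solve (3.1) for $y_d(t)$ and put

$$N=\nabla_tf,\qquad \operatorname{gap}=\min(|f-a|,|f-b|).$$

**Lemma 3.2.** *There is a ball $B$ about the origin such that, uniformly for $t$ in a neighborhood of $\bar B$:*

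*(i) the weak derivatives $\partial_t^\alpha\partial_x^\beta f$ are bounded for $|\alpha|\le3$, $|\beta|\le1$;*

*(ii) $f(\cdot,t)$ and $N(\cdot,t)$ are bounded in $C^3$ on compact subsets of $\Omega$;*

*(iii) $N(\cdot,t)$ satisfies (3.4), and $|\nabla_xf|\ge c$ wherever $\operatorname{gap}\le c$.*

*Proof.* Replace $\Pi$ in (3.1) by a mollification $\Pi_\epsilon$. A solution $f^\epsilon$ exists by Schauder's fixed point theorem. By (3.3) and the implicit function theorem in $C(\bar\Omega)$, it is unique and smooth in $t$. Estimate (3.3) also shows that $f^\epsilon\to f$ and

$$\|f^\epsilon(\cdot,t)-f(\cdot,0)\|_{C^{0,1}(\bar\Omega)}\le C(|t|+\epsilon).$$

This gives the lower bound for the gradient when $|t|$ and $\epsilon$ are small. We prove the remaining assertions for $f^\epsilon$, uniformly in $\epsilon$.

Put $\chi=\Pi_\epsilon'(f^\epsilon)$. Then $(I+K\chi)\partial_{t_j}f^\epsilon=\nu^{-1}S\psi_j$. This yields (3.4) and a bound for $\partial_{t_j}f^\epsilon$ in $C^{0,1}(\bar\Omega)$. Both $f^\epsilon$ and $\partial_{t_j}f^\epsilon$ have the form $\nu^{-1}S(z-Sv)$ with $z\in Y$ and $v$ bounded. They are therefore locally bounded in $C^{3,1/2}$.

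For $|\alpha|=2,3$ we have

$$(I+K\chi)\partial_t^\alpha f^\epsilon=-K\mu_\alpha,\qquad \mu_\alpha=\Pi_\epsilon''(f^\epsilon)g_1+\Pi_\epsilon'''(f^\epsilon)g_2.$$

Here $g_1$ is a sum of products of lower order $t$-derivatives, so it is Lipschitz in $x$ by induction. The function $g_2$ is zero or a product of three first derivatives, so it is locally bounded in $C^2$.

Choose a cutoff $\zeta\in C_c^\infty(\Omega_1)$ that equals one near $\Sigma$ and is supported where $\nabla_xf(\cdot,0)\ne0$. The field $V=\zeta\nabla_xf^\epsilon/|\nabla_xf^\epsilon|^2$ is bounded in $C^2$, and

$$\Pi_\epsilon''(f^\epsilon)=V\cdot\nabla_x\chi,\qquad\Pi_\epsilon'''(f^\epsilon)=(V\cdot\nabla_x)^2\chi.$$

Integration by parts and interior regularity give

$$|(S\mu_\alpha,v)|=|(\mu_\alpha,Sv)|\le C\|Sv\|_{W^{2,1}(\Omega_1)}\le C\|v\|_{L^{4/3}(\Omega)}.$$

Thus $S\mu_\alpha$ is bounded in $L^4(\Omega)$. By (2.1) and (3.3), $\partial_t^\alpha f^\epsilon$ is bounded in $C^{0,1}(\bar\Omega)$. Finally, let $\epsilon\to0$. $\square$

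We take $B$ so small that $\|y_d(t)\|<\varrho$ on it. All constants below are uniform in $t\in B$.

By Lemma 3.2, the set $\{x:\operatorname{gap}\le s\}$ meets a cube $Q$ of side $r\le C$ in measure at most $Csr^{d-1}$. Since $|N|\ge c$ on $\Omega_2$, the set $\{t\in B:\operatorname{gap}(x,t)\le s\}$ has measure at most $Cs$ for $x\in\Omega_2$. For fixed $\gamma>0$, the weight

$$\omega=h+\exp(-\gamma\operatorname{gap}/h)$$

therefore satisfies $\int_Q\omega\,dx\le Chr^{d-1}$ and $\int_B\omega\,dt\le Ch$. Combining the two bounds, we get for $Q\subset\Omega_2$

$$\Big\|\int_Q\omega\,dx\Big\|_{L^2(B)}\le Chr^{d-1/2}. \tag{3.5}$$

Let $P_h$ be the $L^2$-projection onto the convex set $U_h^{ad}$. We introduce a comparison control, its error, and a local energy:

$$w_h=\sum_iw_i\phi_i=P_hf,\qquad e=\bar u-w_h,\qquad D=\tfrac12(w_h-f)^2-\tfrac12(\bar u-f)^2.$$

An index $i$ is *free* if $a<w_i<b$. For free indices, $(w_h-f,\phi_i)=0$. The next lemma rests on a nonlinear form of the decay of inverses of band matrices [8].

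**Lemma 3.3.** *Let (A1) hold and let $\gamma$ be sufficiently small.*

*(i) We have $|e|\le Ch$ in $\Omega$. If $\operatorname{gap}(x_i)\ge Ch$, then $i$ is free in the case $a<f(x_i)<b$, and $w_i=\Pi f(x_i)$ otherwise.*

*(ii) In $\Omega_2$ we have $|e|\le Ch\omega$ and $|D|\le Ch^2\omega$. Moreover, $|w_h-f|\le Ch\omega$ there on the support of every free $\phi_i$.*

*(iii) The $w_i$ are Lipschitz in $t$, and almost everywhere*

$$|v\cdot\nabla_tw_i|\le C\big(|v\cdot N(x_i)|+h|v|\big),\qquad v\in\mathbb R^n.$$

*Proof.* The coefficient vector of $P_hg$ is the fixed point of

$$\mathbf w\mapsto\Pi\big(\mathbf w-\lambda(\mathbf M\mathbf w-\mathbf g)\big),\qquad \mathbf M_{ij}=h^{-d}(\phi_i,\phi_j),\quad\mathbf g_i=h^{-d}(g,\phi_i).$$

For a small fixed $\lambda>0$, the Euclidean operator norm of $I-\lambda\mathbf M$ is at most $1-c$. Since $\mathbf M_{ij}=0$ for $|x_i-x_j|>Ch$, conjugation by the diagonal weights $\exp(-2\mu|x_i-x|/h)$ changes this norm by $O(\mu)$. The map $\Pi$ is nonexpansive in every weighted Euclidean norm. For small $\mu>0$, the contraction principle gives

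$$|(P_hg)_i-(P_hg')_i|\le C\sup_{x'\in\Omega}\exp(-\mu|x'-x_i|/h)\,|g-g'|(x'). \tag{3.6}$$

Since $N$ is Lipschitz in $x$, this proves (iii).

On constants, $P_h$ agrees with $\Pi$, because $\sum_i\phi_i=1$ and $\int\phi_i>0$. Comparing $f$ with the constant $f(x_i)$ gives $|w_i-\Pi f(x_i)|\le Ch$. Hence $|e|\le Ch$, and the assertion on free indices follows. If $f(x_i)\le a-C_1h$ with $C_1$ large, then

$$(w_h-f,\phi_i)\ge C_1h\int_\Omega\phi_i\,dx-Ch^{d+1}>0,$$

so $w_i=a$. The upper bound is treated likewise. This proves (i).

For (ii), consider first $x\in\Omega_2$ with $a<f(x)<b$. The function $g=I_h\bar u$ satisfies $P_hg=g$. We have $|f-g|(x')\le C(h+|x'-x|)$ everywhere, and $|f-g|(x')\le Ch^2$ if $|x'-x|\le c\operatorname{gap}(x)-Ch$. Hence (3.6) gives $|w_h-f|(x)\le Ch\omega(x)$ for small $\gamma$. This implies all three estimates at $x$.

At the remaining points there are two cases. If $\operatorname{gap}\le Ch$, then $\omega\ge c$ and the estimates follow from $|e|\le Ch$. Otherwise, (i) shows that $e=D=0$ and that no free basis function is supported there. $\square$

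The following stability argument is that of [17].

**Lemma 3.4.** *Under (A1) and (A2), $\ \|u_h-w_h\|+\operatorname{err}_h\le C(\|Se\|+h^\kappa)$.*

*Proof.* The identity $S_hw_h-\bar y=(S_h-S)(\bar u-e)-Se$ and the bound $\|e\|\le Ch$ give

$$\|S_hw_h-\bar y\|\le\|Se\|+Ch^\kappa.$$

Hence $\hat f=\nu^{-1}S_h(y_d-S_hw_h)$ satisfies $\|\hat f-f\|\le C(\|Se\|+h^\kappa)$. Discrete optimality means $u_h=P_h(-p_h/\nu)$. Adding the variational inequalities for $u_h$ and $w_h$, we find

$$\|u_h-w_h\|^2\le(-p_h/\nu-f,u_h-w_h)=(\hat f-f,u_h-w_h)-\nu^{-1}\|S_h(u_h-w_h)\|^2.$$

This bounds $u_h-w_h$. The other errors follow from the boundedness of $S_h$ and the Lipschitz continuity of $\Pi$. $\square$

## 4. Superconvergence properties

By Lemma 3.4, it remains to estimate $\|Se\|$ in $L^2(B)$. We test $e$ with functions localized at all scales between $h$ and one.

Let $Q(z,r)=z+[-r,r]^d$. We use the radii $r=2^{-k}r_0\ge h$, $k\ge0$, and call the smallest one $r_*$. The fixed number $r_0$ is so small that all cubes below, including their fixed enlargements, lie in $\Omega_2$. For Lipschitz functions on $Q(z,r)\times B$, we use the submultiplicative norm

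$$[\varphi]_r=\|\varphi\|_\infty+r\|\nabla_x\varphi\|_\infty+\|\nabla_t\varphi\|_\infty.$$

Let $\mathcal T(z,r)$ consist of the Lipschitz functions on $\mathbb R^d\times\mathbb R^n$ that vanish outside $(Q(z,r)\cap\bar\Omega_1)\times\bar B$ and satisfy $[\varphi]_r\le1$. Set

$$E^\varphi(t)=\int_\Omega e\varphi\,dx,\qquad\mathcal M(r)=\sup_z\sup_{\varphi\in\mathcal T(z,r)}\|E^\varphi\|_{L^2(B)},\qquad\delta_r=h^3r^{d-3/2}.$$

Lemma 3.3 and (3.5) give the preliminary bound

$$\mathcal M(r)\le Ch^2r^{d-1/2}. \tag{4.1}$$

To improve it, we first show that the vector $E^{\varphi N}$ is almost a gradient.

**Lemma 4.1.** *Let $\varphi\in\mathcal T(z,r)$ and $F=\int_\Omega\varphi D\,dx$. Then $\nabla_tF=E^{\varphi N}+R$, where*

$$R=R_0N(z)+rR_1,\qquad\|R_0\|_{L^2(B)}+\|R_1\|_{L^2(B)}\le C\delta_r.$$

*Proof.* The derivative of $s\mapsto\frac12(\Pi s-s)^2$ is $s-\Pi s$. Hence, for almost every $t$,

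$$\nabla_tD=eN+(w_h-f)\nabla_tw_h. \tag{4.2}$$

If $i$ is not free, then $w_i$ is at an extremum and $\nabla_tw_i=0$. If $i$ is free, then $(w_h-f,\phi_i)=0$. Consequently,

$$R=\int_\Omega D\,\nabla_t\varphi\,dx+\sum_{i\text{ free}}\nabla_tw_i\int_\Omega(w_h-f)\big(\varphi-\varphi(x_i)\big)\phi_i\,dx.$$

On the support of $\phi_i$ we have $|\varphi-\varphi(x_i)|\le Ch/r$. Only indices with $|x_i-z|\le Cr$ contribute. Lemma 3.3 yields

$$|v\cdot R|\le C\,\frac{h^2}{r}\Big(\int_{Q(z,Cr)}\omega\,dx\Big)\big(|v\cdot N(z)|+r|v|\big).$$

Split $R$ into its components parallel and orthogonal to $N(z)$, and use $|N(z)|\ge c$ and (3.5). $\square$

The next lemma is the source of the cancellation. For vectors $v,v'$, we write $v\wedge v'$ for the matrix $(v_jv_k'-v_kv_j')$.

**Lemma 4.2.** *There is a constant $M\ge4$ with the following property. If $\varphi\in\mathcal T(z,r)$, $\varphi'\in\mathcal T(z',r)$, and $Mr\le|z-z'|_\infty\le3Mr$, then*

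$$\Big|\int_BE^\varphi E^{\varphi'}\,dt\Big|\le C\big(\delta_r\mathcal M(r)+\delta_r^2\big).$$

*Proof.* Put $U=E^{\varphi N}$ and $U'=E^{\varphi'N}$, and let $F,R$ and $F',R'$ be given by Lemma 4.1. The functions $F,F'$ are Lipschitz and compactly supported. Hence $\int\nabla F\wedge\nabla F'\,dt=0$, that is,

$$\int_BU\wedge U'\,dt=-\int_B(U\wedge R'+R\wedge U'+R\wedge R')\,dt.$$

Lemma 3.2 gives $[N-N(z)]_r\le Cr$. We can thus write $U=U_0N(z)+rU_1$, where $U_0$ and $U_1$ have $L^2(B)$-norms at most $C\mathcal M(r)$. The same holds for $U'$ with $z'$ in place of $z$. Since $|N(z)\wedge N(z')|\le CMr$, we obtain

$$\Big|\int_B\!\iint (e\varphi)(x,t)\,(e\varphi')(x',t)\;N(x,t)\wedge N(x',t)\,dx\,dx'\,dt\Big|\le CMr\big(\delta_r\mathcal M(r)+\delta_r^2\big). \tag{4.3}$$

It remains to remove the wedge product. By (3.4), $|N(z)\wedge N(z')|\ge c|z-z'|$. By Lemma 3.2, the Lipschitz norm of $N(z)\wedge N(z')$ in $t$ is at most $C|z-z'|$. Therefore

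$$W(t)=\frac{N(z)\wedge N(z')}{|N(z)\wedge N(z')|^2}\quad\text{satisfies}\quad[W]_r\le\frac C{Mr},$$

with $C$ independent of $M$. Put $G=W:(N(x)\wedge N(x'))$, $\Delta=N(x)-N(z)$, and $\Delta'=N(x')-N(z')$. Then

$$1-G=-W:\big(\Delta\wedge N(z')+N(z)\wedge\Delta'+\Delta\wedge\Delta'\big).$$

This is a finite sum $\sum_lg_l(x,t)g_l'(x',t)$ with $\sum_l[g_l]_r[g_l']_r\le C/M$. Fix $M$ so that this bound is at most $1/2$. Then $(1-G)^k$ has a representation of the same kind with bound $2^{-k}$.

Insert the uniformly convergent series $1=\sum_{k\ge0}G(1-G)^k$ into the triple integral that represents $\int_BE^\varphi E^{\varphi'}dt$. In each term, absorb the separated factors and the entries of $W$ into $\varphi$ and $\varphi'$, and apply (4.3). Summation over $k$ completes the proof. $\square$

**Lemma 4.3.** *For all radii under consideration, $\mathcal M(r)\le Cr^{d/2}\varepsilon_h$.*

*Proof.* Let $\zeta_z^s$, $z\in s\mathbb Z^d$, be the multilinear hat functions of the grid of width $s$. Starting from $k_r=1$, define for $s=r,r/2,\dots,r_*$

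$$k_{s/2}(x,x')=\sum_{\substack{z,z'\in s\mathbb Z^d\\|z-z'|_\infty<Ms}}k_s(z,z')\,\zeta_z^s(x)\,\zeta_{z'}^s(x').$$

By induction, $0\le k_s\le1$, and $k_s$ equals the corresponding sum over all pairs $z,z'$. Moreover, $k_{s/2}$ vanishes for $|x-x'|_\infty\ge(M+2)s$. For $s<r$, the difference $k_s-k_{s/2}$ therefore involves only pairs with $Ms\le|z-z'|_\infty\le3Ms$.

Let $\varphi\in\mathcal T(z_0,r)$, and insert

$$1=\sum_{r_*\le s\le r}(k_s-k_{s/2})+k_{r_*/2}$$

into the triple integral that represents $\|E^\varphi\|^2_{L^2(B)}$. The term $s=r$ contributes nothing, since $M\ge4$. At level $s$, at most $C(r/s)^d$ pairs contribute, and each $\varphi\zeta_z^s$ is a bounded multiple of an element of $\mathcal T(z,s)$. We apply Lemma 4.2 to the differences and (4.1) to the last term. This gives

$$r^{-d}\mathcal M(r)^2\le C\sum_ss^{-d}\big(\delta_s\mathcal M(s)+\delta_s^2\big)+Ch^{d+3}.$$

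Now put $\mathcal K=\max_rr^{-d/2}\mathcal M(r)$, which is finite by (4.1). Since

$$\sum_ss^{-d/2}\delta_s=h^3\sum_ss^{(d-3)/2}\le C\varepsilon_h,$$

we arrive at $\mathcal K^2\le C(\varepsilon_h\mathcal K+\varepsilon_h^2)$. Hence $\mathcal K\le C\varepsilon_h$. $\square$

*Proof of Theorem 2.2.* Choose $\zeta\in C_c^\infty(\Omega_1)$ with $\zeta=1$ near $\bar\Omega_0$. For $\|v\|\le1$, split $Sv=g+g'$ with $g=\zeta Sv$. Both parts are bounded in $H^2(\Omega)$.

We first treat $g'$, using (3.2) and Lemma 3.3(i). If $0\notin[a,b]$, then $e=0$ on the support of $g'$. If $a<0<b$, then all basis functions occurring in $I_hg'$ are free, and $\bar u=f$ on their supports. In that case $(e,I_hg')=0$. In both cases,

$$|(e,g')|\le\|e\|\,\|g'-I_hg'\|\le Ch^3.$$

Let $J_r$ denote multilinear interpolation on $r\mathbb Z^d$. Since $\|g-J_rg\|\le Cr^2$, telescoping gives

$$J_{r_*}g=\sum_r\sum_zc_z^r\zeta_z^r,\qquad\sum_z|c_z^r|^2\le Cr^{4-d}.$$

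For small $r_0$, only hat functions supported in $\Omega_1$ occur. Also $|(e,g-J_{r_*}g)|\le Ch^3$. Taking the supremum over $v$, we obtain

$$\|Se\|\le Ch^3+C\sum_rr^{2-d/2}\Big(\sum_z(e,\zeta_z^r)^2\Big)^{1/2}.$$

Multiply by a cutoff $\vartheta\in C_c^\infty(B)$ that equals one on $\frac12B$. Each inner sum has at most $Cr^{-d}$ terms, and Lemma 4.3 applies to $\vartheta\zeta_z^r$. The norm of $\|Se\|$ in $L^2(\frac12B)$ is therefore at most

$$Ch^3+C\sum_rr^{2-d/2}\varepsilon_h\le C\varepsilon_h. \tag{4.4}$$

Lemma 3.4 proves the theorem with the ball $\frac12B$. $\square$

*Proof of Theorem 2.1.* By Lemma 3.1(i), almost every parameter with $\|y_d(t)\|<\varrho$ is regular. The regular parameters are covered by countably many balls on which Theorem 2.2 applies. On each of them,

$$\int\sum_k\frac{\operatorname{err}_{h_k}^2}{\varepsilon_{h_k}^2|\ln h_k|^2}\,dt\le C\sum_k|\ln h_k|^{-2}<\infty,$$

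where the sums run over all large $k$. The integrand is finite almost everywhere, which gives (2.3).

A Gaussian measure of full support on $C^2(\bar\Omega)$ is the law of a series $y^*+\sum_j\xi_j\psi_j$. Here the $\xi_j$ are independent standard normal variables and the $\psi_j$ have dense span [6, Theorems 3.5.1 and 3.6.1]. Apply the first assertion to this sequence $(\psi_j)$, conditionally on $(\xi_j)_{j>n}$, and let $\varrho$ run through the positive integers. $\square$

**Corollary 4.4.** *Suppose in addition that $S_h:L^2(\Omega)\to L^\infty(\Omega)$ is uniformly bounded. For the desired states of Theorem 2.1,*

$$\|\bar u-\tilde u_h\|_{L^\infty(\Omega)}\le\nu^{-1}\|(S-S_h)(\bar y-y_d)\|_{L^\infty(\Omega)}+C(y_d)\,\varepsilon_h|\ln h|.$$

*Proof.* Use $\bar p-p_h=(S-S_h)(\bar y-y_d)+S_h(\bar y-y_h)$ and (2.3). $\square$

## 5. Lower bounds and examples

We now work under the assumptions of Theorem 2.3, and shrink $B$ when necessary. By (D), $P_h$ acts on each cell $T$ separately. Fix points $x_T\in T$, put $m_T=\int_Te\,dx$, and let $Q_T$ be the orthogonal projection onto $U_h|_T$.

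Call a cell *cut* if $\operatorname{gap}\le C_1h$ somewhere on it, where $C_1$ is large. The cut cells have total area at most $Ch$. On every other cell, $e=0$ or $e=f-Q_Tf$, and hence $m_T=0$. It follows that $\|e\|_{L^1(\Omega)}\le Ch^2$. For Lipschitz functions $\varphi$ we thus have

$$\|Se\|\le Ch^2,\qquad(e,\varphi)=\sum_T\varphi(x_T)m_T+O(h^3). \tag{5.1}$$

We need an explicit formula on interior cells where the upper bound is inactive. Put $\sigma_i=(f-a,\phi_i)/\int\phi_i$. For Gauss elements, orthogonality of the basis gives $w_i-a=\sigma_i^+$. For triangles, the optimality conditions read $w_i-a=(4\sigma_i-\sum_j(w_j-a))^+$. In both cases,

$$m_T=\int_T(f-a)^+dx-\max_J\sum_{i\in J}c_{iJ}\sigma_i,\qquad ch^2\le c_{iJ}\le Ch^2. \tag{5.2}$$

Here $J$ runs through all sets of indices belonging to $T$, including the empty set. The coefficients are $c_{iJ}=\int\phi_i$ for Gauss elements and $c_{iJ}=4|T|/(3+3|J|)$ for triangles.

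Fix a nonnegative $\eta\in C_c^\infty(\Omega)$, $\eta\not\equiv0$, on whose support $a<f<b$ for all $t\in\bar B$. From now on, $\varphi=K\eta$. This function is Lipschitz, smooth in $\Omega$, and positive by the maximum principle. The next lemma is a converse of Lemma 3.4.

**Lemma 5.1.** *We have $|(e,\varphi)|\le C\big(\|\bar u-\tilde u_h\|+h^\kappa+h^{1/2}\|Se\|\big)$.*

*Proof.* Put $g=K(\bar u-u_h)$. Lemmas 3.3 and 3.4 give $\|\bar u-u_h\|\le Ch$, and

$$\|g\|_{L^\infty(\Omega)}\le Ch,\qquad\|g\|\le C(\|Se\|+h^\kappa).$$

By (A2), $-p_h/\nu=f+g+O(h^\kappa)$ in $L^2(\Omega)$. Since $P_h$ and $\Pi$ are nonexpansive,

$$e=(\bar u-u_h)+(\tilde u_h-\bar u)+\Delta+O(h^\kappa),$$

where $\Delta=[P_h(f+g)-P_hf]-[\Pi(f+g)-\Pi f]$. We have $\|\Delta\|\le2\|g\|$, and $\Delta$ has mean zero on every cell that is not cut. Hence $|(\Delta,\varphi)|\le Ch^{1/2}\|g\|$.

On the support of $\eta$ we have $\Pi(f+g)-\Pi f=g$. Therefore

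$$(\bar u-u_h,\varphi)=(g,\eta)=(\tilde u_h-\bar u,\eta)+O(h^\kappa),$$

and the assertion follows. $\square$

*Proof of Theorem 2.3.* By Lemma 5.1, (4.4), and (5.1), it suffices to show that

$$\|E\|_{L^2(B)}\ge ch^{5/2},\qquad E=\sum_{T\subset\Omega_1}\varphi(x_T)m_T. \tag{5.3}$$

We test $E$ with a function that detects the kinks of the maximum in (5.2).

*The test function.* By symmetry, assume that $f(x^0,0)=a$ for some $x^0$. Rotate the coordinates $t=(t_1,t')$ and shrink $B$ so that $\partial_1f:=\partial_{t_1}f\ge c$ and $f<(a+b)/2$ near $x^0$. Let $0\le\vartheta\in C_c^\infty(B)$ equal one near the origin.

Choose a small disc $V$ about $x^0$ and a small neighborhood $B'$ of $t'=0$. For every cell $T\subset V$ and every $t'\in B'$, the increasing function $\max_{i\in T}\sigma_i(\cdot,t')$ then has a zero $t_T(t')$, and $\vartheta=1$ there.

Take $0\le\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$, and let $\tau=\epsilon h$ with $0<\epsilon\le1$. For the indices of the cells in $V$, set

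$$\vartheta_i=\vartheta\,(\partial_1\sigma_i)^2,\qquad\Theta_i=\vartheta_i\,\theta''(\sigma_i/\tau),\qquad\Theta=\sum_i\Theta_i.$$

A pair $(T,i)$ is *near* if $r=|x_T-x_i|<Lh$, and *far* otherwise. The constants $L$ and $\epsilon$ are chosen below.

*Near pairs.* We have

$$\Theta_i=\tau^2\partial_1^2\big(\vartheta\,\theta(\sigma_i/\tau)\big)+O(\tau)\mathbf 1_{\{|\sigma_i|\le\tau\}}.$$

The set $\{|\sigma_i|\le\tau\}$ has measure at most $C\tau$, and $|m_T|\le Ch^3$.

The first term in (5.2) has $t_1$-derivative $\int_{T\cap\{f>a\}}\partial_1f\,dx$. By the sublevel estimate preceding (3.5), this derivative is Lipschitz with constant $Ch$. The maximum in (5.2) has second derivative at least $-Ch^2$ in the sense of measures. If $T\subset V$ and $t'\in B'$, it vanishes to the left of $t_T(t')$ and has right derivative at least $ch^2$ there.

Thus $-\partial_1^2m_T\ge-Ch$ on every line, with an additional atom of mass at least $ch^2$ in the case just described. At this atom, $\sigma_i=0$ for some index $i$ of $T$. There are at least $ch^{-2}$ cells in $V$ and at most $CL^2h^{-2}$ near pairs. Hence

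$$-\sum_{\text{near}}\varphi(x_T)\int_Bm_T\Theta_i\,dt\ge\tau^2\big(c-CL^2(\epsilon+h)\big). \tag{5.4}$$

*Far pairs.* The function $\sigma_i$ differs from $f(x_i,\cdot)-a$ by $O(h)$ in $C^{2,1}(\bar B)$. Therefore $\sigma_i$ and $\sigma'=(f(x_T,\cdot)-a-\sigma_i)/r$ are bounded in $C^{2,1}(\bar B)$. For large $L$, their gradients are uniformly independent by (3.4). With $\omega_T=\omega(x_T,\cdot)$, this gives

$$\int_{B\cap\{|\sigma_i|\le\tau\}}\omega_T\,dt\le C\tau h/r. \tag{5.5}$$

Let $Z,Z'$ be the basis dual to $\nabla\sigma_i,\nabla\sigma'$ in their span. Put $X=Z-Z'/r$ and $X'=Z'/r$. These fields have $C^{1,1}$-norms at most $C/r$. Acting as derivatives in $t$, they satisfy

$$X\sigma_i=1,\quad Xf(x_T)=0,\qquad X'\sigma_i=0,\quad X'f(x_T)=1.$$

On $T$ we consequently have $|Xf|+|X'f-1|\le Ch/r$ and $|X'Xf|\le Ch/r^2$.

Set $D_T=\int_TD\,dx$ and $G_T=\int_Te\,Xf\,dx$. Lemma 3.3 gives $|D_T|+r|G_T|\le Ch^4\omega_T$. We claim that

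$$m_T=X'D_T+O(h^4\omega_T/r),\qquad Xm_T=X'G_T+O(h^4\omega_T/r^2). \tag{5.6}$$

The first relation follows from $\nabla_tD_T=\int_TeN\,dx$, which is (4.2) integrated over a cell.

For the second, note that $\nabla_te=HN$ for almost every $t$. Here $H$ is multiplication by $\mathbf 1_{\{a<f<b\}}$ minus the orthogonal projection onto the span of the free basis functions. This operator is self-adjoint in $L^2(T)$, so

$$Xm_T-X'G_T=\int_T(HXf)(1-X'f)\,dx-\int_Te\,X'Xf\,dx.$$

It remains to check that $\|HXf\|_{L^2(T)}\le Ch^2\omega_T/r$. On cut cells this holds because $\omega_T\ge c$. On the other cells, $H=0$ or $H=I-Q_T$, and it follows from the $C^2$-bound for $N$. This proves (5.6).

Integration by parts along $X$ gives

$$\int_Bm_T\Theta_i\,dt=-\tau\int_B\theta'(\sigma_i/\tau)\big(\vartheta_iXm_T+m_T\operatorname{div}(\vartheta_iX)\big)\,dt.$$

Insert (5.6) and integrate by parts along $X'$, which annihilates $\sigma_i$. Every resulting integrand is bounded by $Ch^4\omega_T/r^2$ and supported in $\{|\sigma_i|\le\tau\}$. By (5.5), the pair contributes at most $C\tau^2h^5/r^3$. Therefore

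$$\sum_{\text{far}}\varphi(x_T)\Big|\int_Bm_T\Theta_i\,dt\Big|\le C\tau^2/L. \tag{5.7}$$

*Conclusion.* Choose first $L$ large and then $\epsilon$ small. From (5.4) and (5.7), we obtain $-\int_BE\Theta\,dt\ge c\tau^2$.

Next we estimate $\Theta$. Always $|\int\Theta_i\Theta_j\,dt|\le C\tau$. If $r=|x_i-x_j|\ge Lh$, construct $X$ as above with $X\sigma_i=1$ and $X\sigma_j=0$. The common support of $\Theta_i$ and $\Theta_j$ has measure at most $C\tau^2/r$, so two integrations by parts give $|\int\Theta_i\Theta_j\,dt|\le C\tau^4/r^3$. Summation yields $\|\Theta\|^2_{L^2(B)}\le C\tau h^{-2}$.

By the Cauchy–Schwarz inequality, $\|E\|_{L^2(B)}\ge c\tau^{3/2}h$. This is (5.3). $\square$

The following two examples prove Theorem 2.4. In both, $h$ is the side length of the squares. We prescribe $f$ and take $y_d=S\Pi f-\nu\Delta f$, so that (3.1) holds, and we choose $\varrho>\|y_d\|$.

**Example 1.** Let $y^0$ correspond to

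$$f=2\pi^2\sin(\pi x_1)\sin(\pi x_2),\qquad0<a<b<2\pi^2.$$

This is the first test problem of [17]. The Hessian of $\ln f$ is negative definite, so $\Sigma$ consists of two regular curves with nonvanishing curvature. This persists in the family (2.2) for $t$ in a small ball $B$.

Use Gauss elements and put $g=(\bar u-a)\varphi$, which has compact support in $\Omega$. Since $w_i=\bar u(x_i)+O(h^2)$, the integral $\int_Te\varphi\,dx$ on a cut cell equals the Gauss quadrature error of $g$ up to $O(h^4)$. On the other cells, both quantities are $O(h^5)$. Thus $(e,\varphi)$ is the error of the composite Gauss rule for $g$, up to $O(h^3)$.

We estimate this error by the Fourier method of Kendall [14]. The distribution $\Delta g$ is the sum of a function of bounded variation and a measure on $\Sigma$ with $C^1$ density. By van der Corput's lemma [23, Chapter VIII], its Fourier transform is $O(|\xi|^{-1/2})$. Hence $|\hat g(\xi)|\le C|\xi|^{-5/2}$. The composite Gauss rule is a convex combination of shifted lattice sums, so Poisson summation gives

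$$|(e,\varphi)|\le\sum_{m\in\mathbb Z^2\setminus\{0\}}|\hat g(2\pi m/h)|+Ch^3\le Ch^{5/2}\qquad\text{for all }t\in B.$$

Together with (5.1) and (5.3), this shows that $|(e,\varphi)|\ge ch^{5/2}$ on a subset of $B$ of measure at least $c$. By (4.4), $h^{-2}\|Se\|\to0$ in measure. Lemma 5.1 therefore gives $\|\bar u-\tilde u_h\|\ge ch^{5/2}$ on sets $B_h\subset B$ whose measures are bounded below. The parameters that lie in infinitely many $B_h$ form a set of positive measure. This proves Theorem 2.4(i).

**Example 2.** Let $a=-1$ and $b=1$. Choose a nonpositive $f^0\in C_c^\infty(\Omega)$ that has $-1$ as a regular value and satisfies $f^0-a=x_1-\frac13$ in a small disc $V$ about $(\frac13,\frac12)$. A suitable function of the signed distance to a smooth closed curve with a straight part will do.

Let $0\le\beta\le1$ belong to $C_c^\infty(V)$, with $\beta(\frac13,\frac12)>0$, and set $f^1=f^0+\beta\,(x_1-\frac13)$. Both functions give regular desired states in $Y$. We use discontinuous linear elements, and take $\eta$ supported where $f^0=f^1=0$.

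The values of $m_T$ for the two problems can differ only on cells meeting the support of $\beta$. If such a cell is not crossed by the line $x_1=\frac13$, then $|f^k-a|\ge h/3$ on it for $k=0,1$. Either all $\sigma_i$ are negative or $Q_Tf^k$ is admissible, and $m_T=0$ in both cases.

The line crosses one column of squares, all at the same relative position $\xi\in\{\frac13,\frac23\}$. For $f-a=x_1-\xi$ on the unit square, (5.2) shows that the two triangles together contribute

$$\tfrac12(1-\xi)^2-\tfrac13\big(1-\tfrac43\xi\big)-\tfrac16(1-2\xi)^+=\begin{cases}-1/54,&\xi=1/3,\\ \phantom{-}1/54,&\xi=2/3.\end{cases}$$

Formula (5.2) is positively homogeneous in $f-a$, and freezing $\beta$ on a square changes it by $O(h^4)$. By scaling and (5.1), the errors $e^0,e^1$ of the two problems satisfy

$$|(e^1-e^0,\varphi)|=\frac{h^2}{54}\int_0^1(\beta\varphi)(\tfrac13,x_2)\,dx_2+O(h^3).$$

The integral is positive. By Lemma 5.1 and (5.1), on every sufficiently fine mesh at least one of the two problems has $\|\bar u-\tilde u_h\|\ge ch^2$. One of them has this property on infinitely many meshes. This proves Theorem 2.4(ii).
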